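\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{array}
\usepackage{hyperref}

\newcommand{\omminom}{\omega^{<\omega}}
\newcommand{\baire}{\omega^{\omega}}
\newcommand{\card}[1]{\textsl{#1}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\coin}{\mathsf{coin}}
\newcommand{\reveal}{\mathsf{show}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\res}{{\restriction}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}

\begin{document}

\begin{abstract}
Nicolosi, Pisciotta and Bresolin showed that checking a \emph{given} strategy in \emph{Yu-Gi-Oh!} is $\Pi^1_1$-complete. We show that in \emph{Magic: The Gathering} the \emph{existence} of a good strategy lies a full level higher. It is $\Sigma^1_2$-hard to decide whether a player has a pure strategy that wins with probability at least $1/2$ from a given position. With the tournament scores $3,1,0$, it is also $\Sigma^1_2$-hard to decide whether a position has a Nash equilibrium in randomized strategies. Both problems are $\Sigma^1_2$-complete on the positions we build, and on all positions if the rules are computable. Moreover, there is a position for which ZFC, if consistent, does not decide whether the set of equilibrium scores is countable. Our positions can be reached with two fixed legal decks, and the only lasting secret in them is the order of two cards. We assume that there is no time limit, that a player may act only finitely often in a turn, and that the players neither concede nor communicate outside the game.
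\end{abstract}

\title[Equilibria in Magic: The Gathering]{Deciding whether a position of Magic: The Gathering has an equilibrium is $\Sigma^1_2$-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

\noindent \emph{Magic: The Gathering} (from now on, \emph{Magic}) is a trading card game published by Wizards of the Coast. Two players draw cards from shuffled decks, called libraries, and try to bring each other's life total to zero. The game involves chance and hidden information. In tournaments it is not constant-sum, since a win, a draw and a loss are worth $3$, $1$ and $0$ points \cite{MTR}.

\noindent The known undecidability results for trading card games use none of these three features. Churchill, Biderman and Herrick \cite{CBH} embedded a universal Turing machine in \emph{Magic} and left open the full complexity of optimal play. Biderman \cite{Bid} proved that the existence of a winning strategy is at least as hard as arithmetic, and conjectured that it is no harder. Yin and Churchill \cite{YC} built a programmable board that takes input from both players and simulates games of perfect information. For \emph{Yu-Gi-Oh!}, Nicolosi, Pisciotta and Bresolin \cite{NPB} proved that deciding whether a given computable strategy is winning is $\Pi^1_1$-complete, and that the set of all winning strategies is $\boldsymbol{\Pi}^1_1$-complete. They suggested that the same should hold for \emph{Magic}. See also \cite{DF} for the game \emph{Riftbound}. We know of no lower bound beyond $\Pi^1_1$ for a game that people actually play.

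\noindent Our starting point is the last theorem of \cite{NPB}. If being a good strategy is a $\Pi^1_1$ property, then having a good strategy is a $\Sigma^1_2$ property.

\begin{question}\label{q:main}
In a real card game, can the quantifier over strategies raise the complexity from $\Pi^1_1$ to $\Sigma^1_2$?
\end{question}

\noindent Without chance and hidden information it cannot: the positions from which a player can force a win in a computable game form a $\Pi^1_1$ set. In an abstract game one reaches $\Sigma^1_2$ by letting Player~2 choose infinitely many natural numbers that Player~1 never sees. But the secrets of a card game are carried by finitely many cards. We show that \emph{one} secret bit is enough. Player~1 will see every move of Player~2, and yet will be unable to make use of them.

\noindent A \emph{position} is a state of a two-player game of \emph{Magic} that can be reached by legal play from legal decks and is entirely known to both players. All our results use the following conventions, the first two of which are adapted from \cite{NPB}.
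\begin{enumerate}
\item[(C1)] A player may act only finitely often in a turn. Formally, a player who activates infinitely many abilities in one turn, while the opponent does not, \emph{forfeits} and loses.
\item[(C2)] There is no time limit, and every other infinite run is a draw.
\item[(C3)] The players do not concede, and they interact only through their moves. In particular, they have no shared source of randomness outside the game.
\end{enumerate}

\noindent We first consider pure (that is, deterministic) strategies, as in \cite{NPB}.

\begin{theorem}\label{thm:half}
It is $\Sigma^1_2$-hard to decide whether, from a given position of \emph{Magic}, Player~1 has a pure strategy that wins with probability at least $1/2$ against every strategy of Player~2.
\end{theorem}

\noindent When information is hidden, players should be allowed to randomize, and the standard notion of optimal play is Nash equilibrium. Our main result says that the equilibrium scores of a position can form a copy of any $\Pi^1_1$ set. For $x\in 2^\omega$ put $t(x)=\sum_n 3\cdot 4^{-n-1}x_n$. This map is a homeomorphism of $2^\omega$ onto a Cantor subset of $[0,1]$.

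\begin{theorem}\label{thm:nash}
Score a win, a draw and a loss as $3$, $1$ and $0$, and allow randomized strategies. From an index of a $\Pi^1_1$ set $A\subseteq 2^\omega$ one can compute a position of \emph{Magic} in which the expected scores of Player~1 in Nash equilibria form the set
\[
\left\{\tfrac{15}{8}+\tfrac{1}{16}\,t(x) \;\middle|\; x\in A\right\}.
\]
In particular, it is $\Sigma^1_2$-hard to decide whether a position has a Nash equilibrium.
\end{theorem}

\noindent These lower bounds are sharp. An upper bound for all positions needs a hypothesis on the whole card pool, like the transition-computability conjectured in \cite{CBH,NPB}. We say that the rules are \emph{arithmetical} if the legal moves, their effects, the chance probabilities and the observations of each player are arithmetically definable.

\begin{theorem}\label{thm:complete}
The decision problems of Theorems~\ref{thm:half} and~\ref{thm:nash} are $\Sigma^1_2$-complete on the family of positions $\mathbf{C}_e$ built in Section~\ref{sec:main}. If the rules of \emph{Magic} are arithmetical, they are $\Sigma^1_2$-complete on all positions.
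\end{theorem}

\noindent Every undecidable problem has instances that are independent of ZFC for G\"odelian reasons. Theorem~\ref{thm:nash} gives something of a different kind: a finite position whose analysis can be changed by forcing.

\begin{corollary}\label{cor:zfc}
There is a position of \emph{Magic} whose set $E$ of equilibrium scores for Player~1 has the following property. If ZFC is consistent, then it is consistent with each of the statements
\[
|E|=\aleph_0,\qquad \aleph_0<|E|<2^{\aleph_0},\qquad |E|=2^{\aleph_0}.
\]
\end{corollary}

\noindent Several ingredients come from elsewhere. Edited copies of \card{Rotlung Reanimator}, and the use of \card{Wild Evocation} and \card{Steely Resolve} to remove choices, are from \cite{CBH}. A player names a number by repeating a loop in \cite{Bid,NPB}, and in \cite{NPB} the opponent uses this to exhibit an infinite descending sequence. Our counter mechanism is a variant of the Waterfall Model \cite{Wat}, which players of \emph{Magic} have used in informal constructions based on \card{Coat of Arms}. Exact probabilities are a known source of undecidability in finite stochastic games \cite{BBFK,UW,CFKSW}. The proof of Theorem~\ref{thm:nash} uses Brier's quadratic scoring rule \cite{Bri} and a one-player version of the integer games of implementation theory \cite{Mas}. The new idea is to use one secret bit to bind a player to the same infinite sequence against all plays of the opponent.

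\smallskip

\noindent The paper is organized as follows. In Section~\ref{sec:main} we build a board that enforces any computable protocol with coin tosses and one secret bit. In Section~\ref{sec:half} we define strategies and prove Theorem~\ref{thm:half}. In Section~\ref{sec:nash} we prove Theorem~\ref{thm:nash}. Section~\ref{sec:exact} contains the upper bound and the set-theoretic consequences. In Section~\ref{sec:as} we consider winning with probability one. The appendix explains how the board is programmed.

\section{The main construction}\label{sec:main}

We assume the basic rules of \emph{Magic} \cite{CR}; a short introduction is in \cite[Appendix A]{Bid}. Table~\ref{tab:cards} gives the relevant text of the cards that make up the board. We treat a permission to look at a card as information, not as a move.

\begin{table}[ht]
\small
\begin{tabular}{|>{\raggedright\arraybackslash}p{3.2cm}|p{8.5cm}|}
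\hline
\textbf{Card} & \textbf{Relevant text}\\ \hline
\card{Porphyry Nodes} & At the beginning of your upkeep, destroy the creature with the least power. It can't be regenerated. You break ties. (It is sacrificed when there are no creatures, which will never happen.)\\ \hline
\card{Coat of Arms} & Each creature gets $+1/+1$ for each other creature that shares a creature type with it.\\ \hline
\card{Rotlung Reanimator} & Whenever it or another Cleric dies, create a $2/2$ black Zombie creature token.\\ \hline
\card{Vengeful Dead} & Whenever it or another Zombie dies, each opponent loses 1 life.\\ \hline
\card{Artificial Evolution} & Replace one creature type by another, not Wall, in the text of target spell or permanent. This lasts indefinitely.\\ \hline
\card{One with the Stars} & Enchant creature or enchantment. It is an enchantment and loses all other card types. (It keeps its abilities.)\\ \hline
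\card{Ensnaring Bridge} & Creatures with power greater than the number of cards in your hand can't attack.\\ \hline
\card{Steely Resolve} & Creatures of the chosen type have shroud (can't be targeted).\\ \hline
\card{Fanatical Devotion} & Sacrifice a creature: Regenerate target creature.\\ \hline
\card{Symbiotic Deployment} & Skip your draw step. (Its other ability costs mana.)\\ \hline
\card{Kindred Discovery} & Whenever a creature you control of the chosen type enters or attacks, draw a card.\\ \hline
\card{Wild Evocation} & At the beginning of each player's upkeep, that player reveals a random card from their hand and, if it is not a land, casts it without paying its mana cost if able.\\ \hline
\card{Lens of Clarity} & You may look at the top card of your library any time.\\ \hline
\card{Alabaster Dragon} & A $4/4$ Dragon. When it dies, shuffle it into its owner's library.\\ \hline
\card{Dread} & A $6/6$ Elemental Incarnation. When it is put into a graveyard from anywhere, shuffle it into its owner's library. (Its other abilities concern blocking and damage.)\\ \hline
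\end{tabular}
\smallskip
\caption{The cards of the board}\label{tab:cards}
\end{table}

\subsection{The board}\label{sub:board}

Fix a set $I$ of at most $200$ creature types, called \emph{counters}, and two further types $X$ and $D$. None of them may be Wall or be printed on a card of the decks in Table~\ref{tab:decks}. This is possible because \emph{Magic} has more than $250$ creature types. Seven counters have special roles and are denoted by
\[
N,\quad Y,\quad \ask_2,\quad \coin,\quad \reveal,\quad \win_1,\quad \win_2 .
\]
The board depends on a vector $\mathbf n\in\omega^I$ with all entries at least $6$, and on vectors $v_i\in\mathbb Z^I$, for $i\in I\setminus\{Y\}$, with all entries at least $-4$.

An \emph{$i$-token} is a $2/2$ creature token with no abilities whose only creature type is $i$. We write $[i\to j]$ for a copy of \card{Rotlung Reanimator} in which Cleric has been replaced by $i$ and Zombie by $j$. Every copy of \card{Rotlung Reanimator} and of \card{Vengeful Dead} is enchanted by a copy of \card{One with the Stars}, so none of them is a creature.

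For each $i\in I$ there are $\mathbf n(i)$ $i$-tokens. Player~2 controls one $Y$-token, and Player~1 controls all the others. Each player controls a \card{Symbiotic Deployment} and a \card{Kindred Discovery} naming $D$. In addition, Player~1 controls:
\begin{itemize}
\item \card{Porphyry Nodes}, \card{Coat of Arms} and \card{Ensnaring Bridge};
\item a \card{Steely Resolve} for each type in $I\cup\{D,\text{Dragon},\text{Incarnation}\}$;
\item $v_i(j)+5+\delta_{ij}$ copies of $[i\to j]$, for all $i\in I\setminus\{Y\}$ and $j\in I$;
\item one $[\ask_2\to X]$ and one $[\coin\to D]$;
\item four copies of $[Y\to N]$ and four copies of $[\text{Incarnation}\to N]$;
\item a \card{Vengeful Dead} with Zombie replaced by $\win_1$.
\end{itemize}
Player~2 controls:
\begin{itemize}
\item \card{Wild Evocation}, \card{Lens of Clarity} and \card{Fanatical Devotion};
\item one $[Y\to Y]$ and one $[\reveal\to D]$;
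\item a \card{Vengeful Dead} with Zombie replaced by $\win_2$.
\end{itemize}
There are no other permanents. Both players have $1$ life, no mana and no cards in hand. Each library consists of one \card{Alabaster Dragon}. Each graveyard contains a \card{Dread} whose shuffle ability is on the stack, and otherwise only cards that have no effect there. It is Player~1's main phase.

Nothing is hidden in this state. Once the two abilities have resolved, each library consists of \card{Alabaster Dragon} and \card{Dread} in a uniformly random order. We read these two cards as $0$ and $1$, respectively. The top card of Player~2's library, which only Player~2 can see, is the \emph{secret} $b\in\{0,1\}$.

\subsection{How to reach the board}

\begin{lemma}\label{lem:legal}
Every board of Subsection~\ref{sub:board} is a position. It can be reached with the two $60$-card decks of Table~\ref{tab:decks}, which are legal in the Legacy format, by a run that is computable from $\mathbf n$ and the $v_i$.
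\end{lemma}

\begin{table}[ht]
\small
\begin{tabular}{|p{1.9cm}|p{9.8cm}|}
\hline
Both decks & \card{Reliquary Tower}, \card{Symbiotic Deployment}, \card{Kindred Discovery}, \card{Alabaster Dragon}, \card{Dread}, 9 \card{Island}\\ \hline
Player 1 & \card{Porphyry Nodes}, \card{Coat of Arms}, \card{Ensnaring Bridge}, \card{Steely Resolve}, \card{Rotlung Reanimator}, \card{Vengeful Dead}, \card{One with the Stars}, \card{Wild Evocation}, \card{Walking Corpse}, \card{Artificial Evolution}, \card{Mythos of Illuna}, \card{Donate}, \card{Capsize}, \card{Archaeomancer}, \card{Murder}, \card{Hornet Sting}, \card{Mindslicer}, \card{Armageddon}, 7 each of \card{Plains}, \card{Swamp}, \card{Mountain}, \card{Forest}\\ \hline
Player 2 & \card{Lens of Clarity}, \card{Fanatical Devotion}, 11 each of \card{Plains}, \card{Swamp}, \card{Mountain}, \card{Forest}\\ \hline
\end{tabular}
\smallskip
\caption{The two decks (one copy of each card unless stated)}\label{tab:decks}
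\end{table}

\begin{proof}
We only need one legal run, so the players may cooperate. Each starts with \card{Reliquary Tower}, which removes the limit on hand size. They play lands and draw their whole decks. Each casts \card{Symbiotic Deployment} in the turn of their last draw, and afterwards plays any remaining lands. From then on they can take as many turns as they like.

\card{Archaeomancer} returns an instant or sorcery from the graveyard to the hand when it enters. \card{Capsize}, cast with buyback, returns a permanent to its owner's hand and is not used up. Hence Player~1 can cast each of their instants and sorceries any number of times. In particular, they can create a token copy of a permanent (\card{Mythos of Illuna}, paid with blue mana), edit it (\card{Artificial Evolution}) and give it to Player~2 (\card{Donate}). The players proceed as follows.
\begin{enumerate}
\item Both cast \card{Alabaster Dragon}, and Player~1 destroys the two Dragons with \card{Murder}. Each library now consists of one publicly known card. \card{Hornet Sting}, which deals $1$ damage, brings both life totals to $1$.
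\item Player~1 casts \card{Walking Corpse}, a $2/2$ Zombie with no abilities. They make the $i$-tokens by copying it and editing the copies, and donate one $Y$-token.
\item Player~1 casts \card{Rotlung Reanimator} and \card{Vengeful Dead}, and makes the required edited copies. They cast \card{One with the Stars} on their \card{Symbiotic Deployment} and copy it repeatedly, letting each new Aura enter attached to one of the edited copies. They donate the three edited copies that belong to Player~2.
\item The players cast the remaining permanents of the board, except \card{Porphyry Nodes} and \card{Wild Evocation}, and Player~1 copies \card{Steely Resolve} as required.
\item Player~1 recovers \card{Donate} and \card{Murder}. With \card{Capsize} they take back the cards \card{Walking Corpse}, \card{Rotlung Reanimator}, \card{Vengeful Dead}, \card{One with the Stars} and \card{Archaeomancer}. They cast \card{Mindslicer}, whose death makes both players discard their hands.
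\item In one main phase, Player~1 casts and donates \card{Wild Evocation}, casts \card{Porphyry Nodes}, and produces exactly the mana for \card{Armageddon} and \card{Murder}. The first destroys all lands, and the second destroys \card{Mindslicer}.
\end{enumerate}
Both copies of \card{Dread} are discarded in the last step, and their abilities go on the stack. This is the required state.
\end{proof}

\subsection{How the board evolves}

We call each resolution of the upkeep ability of \card{Porphyry Nodes} a \emph{tick}. A tick is \emph{regular} if every creature is an $i$-token with $i\in I$. From now on $\mathbf n(i)$ is the current number of $i$-tokens, $e_i$ is the $i$-th unit vector, and $\mathbf 1=\sum_{i\in I}e_i$.

\begin{lemma}\label{lem:tick}
Consider a regular tick, and suppose that $\mathbf n(Y)$ has not been a minimal entry of $\mathbf n$ at this or any earlier regular tick. Then Player~1 chooses a counter $i$ with $\mathbf n(i)$ minimal; we say that $i$ \emph{fires}. If $i=\win_p$, then Player~$p$ wins. Otherwise, unless Player~2 forfeits, there is a next regular tick, at which the vector of counts is
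\[
\mathbf n+v_i+5\cdot\mathbf 1+4k\,e_N .
\]
Here $k$ is as follows.
\begin{enumerate}
\item If $i=\ask_2$, then $k$ is the number of times Player~2 activates \card{Fanatical Devotion} in between. Player~2 can make it any natural number.
\item If $i=\coin$, then $k$ is the top card of Player~1's library. If $i=\reveal$, then $k$ is the top card of Player~2's library. In both cases the card is revealed and then shuffled back.
\item In all other cases $k=0$.
\end{enumerate}
Player~2 has choices, and can forfeit, only in case (1). Apart from $i$, Player~1 only chooses which $i$-token is destroyed and the order of simultaneous triggered abilities.
\end{lemma}

\begin{proof}
Nobody can produce mana. Every creature has power at least $2$ and Player~1 will never hold more than one card, so nobody can attack. Thus the only action ever available to a player with priority, other than passing, is an activation of \card{Fanatical Devotion}. It needs a target, so it is possible only while there is an $X$-token. No event below triggers two abilities of Player~2 at once. In Player~1's upkeep the ability of \card{Porphyry Nodes} goes on the stack before that of \card{Wild Evocation}, because Player~1 is the active player. Hence everything else has resolved when a tick takes place.

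By \card{Coat of Arms}, an $i$-token has power $\mathbf n(i)+1$. So at a regular tick a token of a least numerous counter $i$ dies. The copies of $[i\to j]$ replace it and add $v_i+5\cdot\mathbf 1$ to the counts, in whatever order they resolve. This vector is positive, so at every tick all counter tokens have power at least $7$. If $i=\win_p$, the \card{Vengeful Dead} of Player~$p$ takes the opponent's last life.

If $i=\ask_2$, Player~1 also gets an $X$-token. It has power $2$, so it dies at the next tick, and regeneration cannot save it. Until then Player~2 may target it with \card{Fanatical Devotion} by sacrificing their only creature, the $Y$-token. Each sacrifice gives Player~1 four $N$-tokens and gives Player~2 a new $Y$-token. Player~2 then receives priority again before the activated ability resolves, so they can repeat the operation as often as they wish.

If $i=\coin$, Player~1 gets a $D$-token and draws a card. In their next upkeep, before the tick, \card{Wild Evocation} makes them reveal and cast it. That tick destroys the $D$-token, which has power $2$. The following one destroys the card, which has power $4$ or $6$. The card is shuffled back, and four $N$-tokens are created exactly when it is \card{Dread}. The case $i=\reveal$ is the same, except that Player~2 gets the $D$-token and casts the card in their own upkeep.
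\end{proof}

The number of tokens grows from each regular tick to the next. So the game never cycles through a sequence of turns, and the tournament rules on such loops play no role.

\subsection{How to make the board act as a referee}

\begin{definition}\label{def:referee}
A \emph{referee} is a partial computable function
\[
R:\omminom\rightharpoonup\{\ask_1,\ask_2,\coin,\reveal,\win_1,\win_2\}.
\]
It conducts the following game. If $h$ is the list of answers so far, initially empty, the next command is $R(h)$. The answer to $\ask_1$ is a bit chosen by Player~1. The answer to $\ask_2$ is a natural number chosen by Player~2. The answer to $\coin$ is a random bit, and the answer to $\reveal$ is the secret $b$. On $\win_p$, Player~$p$ wins. If $R(h)$ is undefined or the game goes on forever, it is a draw. We require that after a command $\reveal$ there are only commands $\coin$, $\win_1$ and $\win_2$.
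\end{definition}

The rest of the paper uses the board only through the next statement.

\begin{proposition}\label{prop:referee}
There is a computable sequence of positions $\mathbf C_e$, $e\in\omega$, from which the rules of the game are uniformly computable. If $e$ is an index of a referee $R$, then the following hold.
\begin{enumerate}
\item Every run from $\mathbf C_e$ carries out a play of the game conducted by $R$ and has the same result, except that Player~2 may forfeit while answering $\ask_2$. Each player can give any allowed answer, whatever the opponent does.
\item Player~2 has choices only while answering $\ask_2$. The answer is $0$ exactly when Player~2 passes at every opportunity.
\item The secret and the answers to $\coin$ are independent fair bits, and no other chance event affects the play. Player~2 sees the secret before their first choice. Player~1 does not see it before $\reveal$. Nobody sees the answer to $\coin$ before the command is given. All moves are public.
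\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Player~1 does have some choices that do not affect the answers, such as the order of triggered abilities. The proofs below allow the strategies of both players to depend on them.

\section{Winning half of the time is hard}\label{sec:half}

We first make the notion of strategy precise. The \emph{view} of a player in a finite run is the sequence of everything that player has observed, including their own moves. As in \cite{CBH}, numbers are written in binary, so there are countably many moves and views.

\begin{definition}
A \emph{pure strategy} assigns a legal move to each view at which the player has to move. A \emph{(randomized) strategy} assigns to each such view a probability distribution on the legal moves.
\end{definition}

Strategies need not be computable. A pair of strategies determines a probability measure on runs. A randomized strategy $\sigma$ can be played by making all its random choices in advance, independently at each view. This gives a random pure strategy, which we denote by $\hat\sigma$. It is independent of the shuffles and of the opponent's randomization.

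\begin{notation}
For a tree $T$ on $2\times\omega$, let
\[
A_T=\{x\in2^\omega\mid \forall y\in\baire\ \exists n\ (x\res n,y\res n)\notin T\}.
\]
\end{notation}

\begin{fact}[Normal form, see {\cite[Chapter 4]{Mos}}]\label{fact:nf}
From an index of a $\Pi^1_1$ set $A\subseteq2^\omega$ one can compute an index of a computable tree $T$ with $A=A_T$. Consequently, for every $\Sigma^1_2$ set $S\subseteq\omega$ there are uniformly computable trees $T_m$ such that $m\in S$ if and only if $A_{T_m}\ne\emptyset$.
\end{fact}

\subsection{Two subroutines}

Fix a computable tree $T$. We call the successive answers $x_0,x_1,\dots$ of Player~1 the \emph{digits}. Our referees are built from two subroutines.

\smallskip
\noindent\emph{The tree phase.} For $n=0,1,\dots$: if $(x\res n,y\res n)\notin T$, end the phase. Otherwise ask Player~1 for $x_n$, and then ask Player~2 for $y_n$.

\smallskip
\noindent\emph{Sampling.} For $n=0,1,\dots$: ask Player~1 for $x_n$, unless it was already given in a tree phase, and then toss two coins. Unless both are $0$, stop and output $x\res(n+1)$.

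\smallskip
Sampling stops in round $n$ with probability $w_n=3\cdot4^{-n-1}$. Hence, if the digits follow a fixed sequence $x$, the last digit of the output is $1$ with probability $\sum_nw_nx_n=t(x)$. The map $t$ is injective because $w_n>\sum_{m>n}w_m$.

Both of our referees begin by asking Player~2 for a number. A positive answer is a \emph{challenge}, and only a challenge can lead to a tree phase. Whenever we prescribe an answer $k$ for Player~2, we mean that they activate \card{Fanatical Devotion} at the first $k$ opportunities and then pass.

\begin{notation}\label{not:digits}
Let $\pi$ be a pure strategy of Player~1 and let $y\in\baire$. We write $x(\pi)$ for the sequence of digits given by $\pi$ when Player~2 always passes and all coins are $0$. We write $x^y(\pi)$ for the sequence of digits given by $\pi$ when Player~2 first answers $1$, then answers $y_0,y_1,\dots$ in the tree phase, and all coins are $0$.
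\end{notation}

For both referees these are infinite sequences. They do not depend on the secret, because the runs that define them never reach $\reveal$. Suppose that Player~2 behaves in one of these two ways and that sampling stops in round $n$. Then all coins before that round were $0$, so the output consists of the first $n+1$ digits of the corresponding sequence.

\subsection{The reduction}

The referee $H_T$ asks Player~2 for a number, and runs the tree phase if there is a challenge. In either case it then runs sampling and calls $\reveal$. Player~1 wins if the last digit of the output equals the secret, and Player~2 wins otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:half}]
By Fact~\ref{fact:nf} and Proposition~\ref{prop:referee}, it suffices to prove the following for the position given by $H_T$: Player~1 has a pure strategy that guarantees a win with probability at least $1/2$ if and only if $A_T\neq\emptyset$.

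Let $x\in A_T$, and let Player~1 always give the digits of $x$. A tree phase cannot last forever, so either Player~2 forfeits or sampling begins. Player~2 has no choices after that. Thus Player~1 wins with probability at least $t(x)$ given $b=1$, and at least $1-t(x)$ given $b=0$. The average is $1/2$.

Conversely, suppose that $\pi$ guarantees $1/2$. Put $x=x(\pi)$, fix $y\in\baire$, and put $x'=x^y(\pi)$. The tree phase against $y$ must end, since otherwise Player~2 could always challenge and obtain a draw. So $(x'\res n,y\res n)\notin T$ for some $n$.

Now let Player~2 look at the secret and choose, between passing and challenging with $y$, the option that is worse for Player~1. Then Player~1 wins with probability
\[
\tfrac12\min\{t(x),t(x')\}+\tfrac12\min\{1-t(x),1-t(x')\}=\tfrac12-\tfrac12\,|t(x)-t(x')| .
\]
Hence $t(x')=t(x)$, and so $x'=x$. Since $y$ was arbitrary, $x\in A_T$.
\end{proof}

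\section{A construction for randomized strategies}\label{sec:nash}

The preceding argument fails if Player~1 can randomize, because the secret then only forces $t(x)$ and $t(x')$ to have the same expectation. We make three changes. A veto for Player~2 allows us to give Player~1 a strict preference between any two sequences, so that $x$ is deterministic in equilibrium. A quadratic score forces $t(x')$ to have variance zero. Finally, a choice with no best answer excludes the equilibria in which a challenge actually occurs.

\begin{definition}
Let $u_p(\sigma,\tau)$ be the expected score of Player~$p$ under the strategies $\sigma$ and $\tau$, where a win, a draw and a loss give $3$, $1$ and $0$. The pair $(\sigma,\tau)$ is a \emph{Nash equilibrium} if $u_1(\sigma',\tau)\le u_1(\sigma,\tau)$ and $u_2(\sigma,\tau')\le u_2(\sigma,\tau)$ for all strategies $\sigma'$ and $\tau'$.
\end{definition}

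\subsection{How to pay the players}

It is convenient to rescale the scores. We call $\alpha=8u_1-15$ and $\beta=8u_2-6$ the \emph{payoffs}; this does not change the equilibria. For Player~2, a draw has payoff $2$ and a forfeit has payoff $-6$.

Given rationals $\alpha,\beta\in[-1,1]$, put
\[
p_1=\frac{12+2\alpha+\beta}{24},\qquad p_2=\frac{3+\alpha+2\beta}{24}.
\]
These numbers are nonnegative and their sum is less than $1$. By tossing coins for the binary digits of a uniform real, a referee can make Player~1 win with probability $p_1$ and Player~2 win with probability $p_2$, and otherwise diverge. The expected scores are
\[
1+2p_1-p_2=\frac{15+\alpha}{8}\qquad\text{and}\qquad 1+2p_2-p_1=\frac{6+\beta}{8}.
\]
We say that the referee \emph{pays $(\alpha,\beta)$}. The players cannot influence this lottery, so we always replace it by its expectation.

Let
\[
F_0(r)=\tfrac12r^2,\qquad F_1(r)=\tfrac12(1-r)^2 .
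\]
We shall use the identity behind Brier's scoring rule:
\begin{equation}\label{eq:brier}
(1-r)\bigl(F_0(r')-F_0(r)\bigr)+r\bigl(F_1(r')-F_1(r)\bigr)=\tfrac12(r'-r)^2 .
\end{equation}
Extend $t$ to finite binary strings by padding them with zeros. For a string $s$ of length $n+1$, with bitwise complement $\bar s$, define
\[
\beta_0(s)=\tfrac12\,s_n\bigl(t(s\res n)+t(s)\bigr),\qquad \beta_1(s)=\beta_0(\bar s).
\]
These are rationals in $[0,1]$. Since $t(s)-t(s\res n)=w_ns_n$, we have $w_n\beta_0(s)=F_0(t(s))-F_0(t(s\res n))$. Summing over $n$, and using $t(\bar x)=1-t(x)$ for infinite $x$, we obtain
\begin{equation}\label{eq:telescope}
\sum_nw_n\,\beta_b\bigl(x\res(n+1)\bigr)=F_b(t(x))\qquad(x\in2^\omega,\ b\in\{0,1\}).
\end{equation}

\subsection{The referee}

The referee $G_T$ asks Player~2 for a number and then tosses a coin. There are four cases.
\begin{itemize}
\item \emph{No challenge, coin $1$.} Pay $(0,0)$.
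\item \emph{No challenge, coin $0$ (the main line).} Run sampling with one change: after each digit, and before the two coins, ask Player~2 for a number. A positive answer is a \emph{veto}, and the referee then pays $(-1,-1)$.
\item \emph{Challenge, coin $1$ (the trap).} Ask Player~2 for a number $m$, and pay $(0,-2^{-m})$.
\item \emph{Challenge, coin $0$ (the test).} Run the tree phase and then sampling, without vetoes.
\end{itemize}
When sampling outputs a string $s$ of length $n+1$, in the main line or in the test, the referee calls $\reveal$ and pays $(s_n,\beta_b(s))$.

Suppose that Player~2 always passes and the digits follow $x$. By \eqref{eq:telescope}, the expected payoffs given the secret $b$ are
\begin{equation}\label{eq:onpath}
\bigl(\tfrac12\,t(x),\ \tfrac12F_b(t(x))\bigr).
\end{equation}

\subsection{The equilibria}

\begin{lemma}\label{lem:exists}
For every $x\in A_T$, the position given by $G_T$ has a Nash equilibrium in which the payoff of Player~1 is $t(x)/2$.
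\end{lemma}

\begin{proof}
Player~1 always gives the digits of $x$, and makes all other choices in some fixed way. Player~2 always answers $0$, except that in the main line they veto any digit that differs from the corresponding digit of $x$. The payoffs are given by \eqref{eq:onpath}.

The only deviation of Player~1 that affects the payoff is to give a wrong digit. This replaces a nonnegative expected payoff by $-1$.

Consider Player~2, and fix $b$. Forfeiting on the first question gives $-6$. Without a challenge, a veto or a later forfeit replaces a nonnegative expected payoff by a negative one. After a challenge, the trap gives a negative payoff. In the test, either Player~2 forfeits or the tree phase ends, because $x\in A_T$. In the latter case the expected payoff is $F_b(t(x))$ by \eqref{eq:telescope}. So a challenge gives at most $F_b(t(x))/2$.
\end{proof}

\begin{lemma}\label{lem:only}
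Let $(\sigma,\tau)$ be a Nash equilibrium of the position given by $G_T$. Then almost surely Player~2 always passes, and there is $x\in A_T$ such that $x(\hat\sigma)=x$ almost surely.
\end{lemma}

\begin{proof}
\emph{Step 1: Player~2 always passes.} Suppose that the trap is reached with positive probability. There are countably many views, so some view at which Player~2 begins to answer in the trap has positive probability. Given this view, the expected payoff of Player~2 is some $c<0$. Answering there with an $m$ such that $-2^{-m}>c$ is a profitable deviation. So the trap has probability $0$. Half of all challenges lead to the trap, so challenges also have probability $0$.

Let $V$ be the event that Player~2 ever activates \card{Fanatical Devotion}. Almost surely on $V$, Player~2 vetoes or forfeits, and gets at most $-1$. Let $\tau_0$ be the strategy that always passes; its payoff is nonnegative in every case. Run $(\sigma,\tau)$ and $(\sigma,\tau_0)$ with the same $\hat\sigma$ and the same shuffles. The two runs coincide outside $V$, so changing to $\tau_0$ gains at least $\Pr(V)$. Hence $\Pr(V)=0$.

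\smallskip
\emph{Step 2: the digits of the main line are deterministic.} By Step~1 and Fubini's theorem, for almost every value $\pi$ of $\hat\sigma$ the event $V$ is null under $(\pi,\tau)$. For such $\pi$, the payoff of Player~1 against $\tau$ is $t(x(\pi))/2$, by \eqref{eq:onpath}. No pure strategy gets more than the equilibrium payoff, and the average over $\hat\sigma$ equals it. So $t(x(\hat\sigma))$ is almost surely constant. As $t$ is injective, there is $x\in2^\omega$ with $x(\hat\sigma)=x$ almost surely. Put $r=t(x)$. Given the secret $b$, the equilibrium payoff of Player~2 is $F_b(r)/2$.

\smallskip
\emph{Step 3: $x\in A_T$.} Fix $y\in\baire$. Let $r'$ be the random variable $t(x^y(\hat\sigma))$. Let $p$ be the probability that the tree phase of $\hat\sigma$ against $y$ never ends, that is, that $(x^y(\hat\sigma),y)$ is a branch of $T$.

For $b\in\{0,1\}$ and $m\in\omega$, consider the following deviation of Player~2. If the secret is not $b$, always pass. If it is $b$, challenge with the answer $1$, answer $m$ in the trap, and follow $y$ in the tree phase.

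Given $\hat\sigma$ and the secret $b$, the expected payoff of the test is $F_b(r')$ if the tree phase ends. If it does not end, the game is a draw, and the payoff is $2\ge F_b(r')+\frac32$. Since $\hat\sigma$ is independent of the secret and the deviation is not profitable,
\[
-\tfrac12\,2^{-m}+\tfrac12\Bigl(\mathbb E\,F_b(r')+\tfrac32\,p\Bigr)\le\tfrac12F_b(r).
\]
Letting $m\to\infty$, we get
\[
\mathbb E\bigl(F_b(r')-F_b(r)\bigr)+\tfrac32\,p\le0\qquad(b=0,1).
\]
Multiply the inequality for $b=0$ by $1-r$, multiply the one for $b=1$ by $r$, and add. By \eqref{eq:brier},
\[
\tfrac12\,\mathbb E\,(r'-r)^2+\tfrac32\,p\le0 .
\]
Thus $p=0$, and $x^y(\hat\sigma)=x$ almost surely. Therefore $(x,y)$ is not a branch of $T$. The sequence $x$ does not depend on $y$, so $x\in A_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Compute $T$ with $A=A_T$, and take the position given by $G_T$. By Lemmas~\ref{lem:exists} and~\ref{lem:only}, the equilibrium payoffs of Player~1 are exactly the numbers $t(x)/2$ with $x\in A$. The corresponding scores are $15/8+t(x)/16$. In particular, there is an equilibrium if and only if $A\ne\emptyset$, and hardness follows from Fact~\ref{fact:nf}.
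\end{proof}

\section{How hard are these problems exactly?}\label{sec:exact}

We code a strategy by an element of $\baire$ that lists rational approximations, to every precision, of the probabilities it assigns.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Both reductions produce positions of the form $\mathbf C_e$, so only the upper bound remains. Consider any family of positions from which the rules are uniformly arithmetical. By Proposition~\ref{prop:referee}, this includes the family of all $\mathbf C_e$.

Being the code of a strategy, or of a pure strategy, is an arithmetical property. The probability of a finite run is a finite product, so it is arithmetical in $(\sigma,\tau)$, uniformly in the run. The same then holds for every arithmetical event that depends on a bounded number of steps, as its probability is a countable sum. By (C1) and (C2), the event that a given player wins is obtained from such events by a fixed number of quantifiers over $\omega$. Now
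\[
\Pr\Bigl(\bigcup_nB_n\Bigr)=\sup_k\Pr\Bigl(\bigcup_{n\le k}B_n\Bigr),
\]
and dually for intersections. By induction on the number of quantifiers, the winning probabilities are arithmetical in $(\sigma,\tau)$, uniformly in the position. So are $u_1$ and $u_2$.

Hence ``$\sigma$ is a pure strategy that wins with probability at least $1/2$ against every $\tau$'' and ``$(\sigma,\tau)$ is a Nash equilibrium'' are $\Pi^1_1$ properties. The existence of such strategies is a $\Sigma^1_2$ property of the position.
\end{proof}

To draw consequences from Theorem~\ref{thm:nash} we use the Novikov--Kond\^o--Addison uniformization theorem, in the following form.

\begin{fact}[{\cite[Section 4E]{Mos}}]\label{fact:kondo}
For every $\Sigma^1_2$ set $P\subseteq2^\omega$ there is a $\Pi^1_1$ set $A\subseteq2^\omega$ such that $z\oplus z'\mapsto z$ is a bijection from $A$ onto $P$. An index of $A$ can be computed from one of $P$, and ZFC proves that it has this property.
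\end{fact}

\begin{proof}[Proof of Corollary~\ref{cor:zfc}]
The set $2^\omega\cap L$ of constructible reals is $\Sigma^1_2$, provably in ZFC \cite[Chapter 25]{Jec}. Apply Fact~\ref{fact:kondo} to it, and apply Theorem~\ref{thm:nash} to the resulting index. This gives one finite position for which ZFC proves
\[
|E|=|2^\omega\cap L|=|\omega_1^L| .
\]
In $L$ this cardinal is $2^{\aleph_0}$. After adding $\aleph_2$ Cohen reals to $L$, it is $\aleph_1$, while $2^{\aleph_0}=\aleph_2$. After collapsing $\omega_1^L$ to $\omega$, it is $\aleph_0$.
\end{proof}

We can also say exactly how complicated equilibrium play may have to be.

\begin{corollary}
For every $\Delta^1_2$ real $z$ there is a position that has a Nash equilibrium, and in all of whose Nash equilibria the strategy of Player~1 computes $z$. Conversely, if a position $\mathbf C_e$ has a Nash equilibrium, then it has a $\Delta^1_2$ one. The converse holds for all positions if the rules are arithmetical.
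\end{corollary}

\begin{proof}
The set $\{z\}$ is $\Sigma^1_2$, so Fact~\ref{fact:kondo} gives a computable tree $T$ with $A_T=\{x\}$ and $x=z\oplus z'$ for some $z'$. The position given by $G_T$ has an equilibrium by Lemma~\ref{lem:exists}. Let $(\sigma,\tau)$ be any equilibrium. To compute $x_n$ from $\sigma$, search for a finite run that reaches the digit with index $n$, in which Player~2 always passes, all coins are $0$, and every move of Player~1 has positive probability under $\sigma$. Such a run exists, and by Lemma~\ref{lem:only} its digits agree with $x$.

For the converse, the equilibria form a $\Pi^1_1$ set by the proof of Theorem~\ref{thm:complete}, and every nonempty $\Pi^1_1$ set has a $\Delta^1_2$ element \cite[Section 4E]{Mos}.
\end{proof}

\section{A related problem}\label{sec:as}

Theorem~\ref{thm:half} concerns pure strategies, and Theorem~\ref{thm:nash} uses that the game is not constant-sum. With neither feature, our board still gives a lower bound beyond $\Pi^1_1$.

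For $B\subseteq\omminom$, consider the game in which players I and II alternately choose natural numbers, and I wins if infinitely many initial segments of the play are in $B$. The class $\Game\Pi^0_2$ consists of the sets $\{m\mid \text{I has a winning strategy for }B_m\}$, where the $B_m$ are uniformly computable. It contains both $\Pi^1_1$ and $\Sigma^1_1$, and these games are determined by Wolfe's theorem; see \cite[Chapter 6]{Mos}. The next proof uses the familiar device of replacing ``infinitely often'' by a coin toss at each visit.

\begin{proposition}
It is $\Game\Pi^0_2$-hard to decide whether, from a given position of \emph{Magic}, Player~1 has a randomized strategy that wins with probability $1$ against every strategy of Player~2.
\end{proposition}

\begin{proof}
The referee lets the players play the game for $B$, with Player~1 giving numbers in unary. Whenever the play so far is in $B$, it tosses a coin, and Player~1 wins if the result is $1$.

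If I has a winning strategy, Player~1 follows it. Unless Player~2 forfeits, coins keep being tossed until one of them is $1$, so Player~1 wins almost surely.

Otherwise II has a winning strategy, and we let Player~2 follow it. Fix a pure strategy of Player~1. The run in which all coins are $0$ contains only finitely many tosses; this is also true if Player~1 never finishes some number. So that run has positive probability, and it is a draw. Averaging over $\hat\sigma$ shows that no randomized strategy $\sigma$ wins almost surely.
\end{proof}

\begin{remark}
A referee may simply ask Player~2 for a branch of a computable tree on $\omega$, and declare Player~1 the winner when Player~2 leaves the tree. Hence the existence of a strategy that wins every run is $\Pi^1_1$-hard. Under our conventions it is therefore not Turing equivalent to $\emptyset^{(\omega)}$, contrary to \cite[Conjecture 3]{Bid}. This is essentially the argument of \cite{NPB}, and since it needs neither coins nor a secret, the board of \cite{YC} should serve as well.
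\end{remark}

We leave two questions open. Our board uses an unbounded number of permanents, so it does not transfer to \emph{Yu-Gi-Oh!}, where the field has a bounded number of zones.

\begin{question}
Do Theorems~\ref{thm:half} and~\ref{thm:nash} hold for \emph{Yu-Gi-Oh!}? It would suffice to prove Proposition~\ref{prop:referee} for that game.
\end{question}

\begin{question}
Does Theorem~\ref{thm:half} remain true when Player~1 may randomize?
\end{question}

\appendix

\section{Proof of Proposition~\ref{prop:referee}}\label{app}

We use register machines with two kinds of ordinary instructions. An \emph{addition} $(r,c;q')$ adds the constant $c\in\omega$ to register $r$ and goes to instruction $q'$. A \emph{test} $(r;q',q'')$ subtracts $1$ from $r$ and goes to $q'$ if $r$ is positive, and goes to $q''$ otherwise. Since there are only finitely many creature types, we need a small universal machine.

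\begin{fact}[Korec \cite{Kor}; see also {\cite[Section 2.1]{AV}}]
There are a register machine $U$, with $8$ registers and $22$ additions and tests, and a computable function $g$ with the following property. Started with $g(e)$ and $a$ in its two input registers and $0$ in the others, $U$ halts if and only if $\varphi_e(a)$ is defined, and then its output register contains $\varphi_e(a)$.
\end{fact}

\subsection*{The program}

Code lists of answers by $\langle\emptyset\rangle=0$ and $\langle h^\frown k\rangle=2^k(2\langle h\rangle+1)$. This is a computable bijection from $\omminom$ onto $\omega$. Number the six commands $0,\dots,5$. We say that $e$ is an index of $R$ if $\varphi_e(\langle h\rangle)\simeq R(h)$ for all $h$.

Add to $U$ three registers $H,N,Z$, and one special instruction for each of the six commands. Each of the first four special instructions adds its answer to $N$, and the last two end the game. Start with all registers equal to $0$, and repeat the following steps. The number of instructions is shown in brackets.
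\begin{enumerate}
\item Clear the registers of $U$ [8].
\item Add $g(e)$ to the first input register [1]. Move $H$ to both $Z$ and the second input register, and move $Z$ back to $H$ [5].
\item Run $U$ [22].
\item Branch on the output, treating values above $5$ as $5$ [5], and execute the corresponding special instruction [6].
\item Double $H$, using $Z$, and add $1$ to it [5]. While $N$ is positive, decrement $N$ and double $H$ [5].
\end{enumerate}
At the start of each repetition, $N=Z=0$ and $H$ codes the list of answers so far. So this program, which has $57$ instructions and $11$ registers, conducts the game of $R$. If $R(h)$ is undefined, it stays in step (3) forever.

\subsection*{The vectors}

Let $I$ contain one counter for each instruction, one for each register, and the counter $Y$. For each instruction $q$ that is a test or is $\ask_1$, add two more counters $q^0$ and $q^1$. Then $|I|\le3\cdot57+11+1<200$. Put $\mathbf s=\sum_q e_{q^1}$, where $q$ ranges over the tests. The vectors are defined in the table below, in which $q'$ is the next instruction in the case of a special instruction.

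\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
\textbf{Case} & \textbf{Vectors}\\ \hline
$q$ is the addition $(r,c;q')$ & $v_q=4e_q+4c\,e_r-4e_{q'}$\\ \hline
$q$ is the test $(r;q',q'')$ & $v_q=4e_q-4e_r-3e_{q^1}-2e_{q^0}$\\
 & $v_{q^1}=3e_{q^1}+2e_{q^0}-4e_{q'}$\\
 & $v_{q^0}=3e_{q^1}+2e_{q^0}-2\mathbf s-4e_{q''}$\\ \hline
$r$ is a register & $v_r=4e_r+2\mathbf s$\\ \hline
$q=\ask_1$ & $v_q=4e_q-e_{q^0}-e_{q^1}$\\
 & $v_{q^d}=e_{q^0}+e_{q^1}+4d\,e_N-4e_{q'}\quad(d=0,1)$\\ \hline
$q\in\{\ask_2,\coin,\reveal\}$ & $v_q=4e_q-4e_{q'}$\\ \hline
$q\in\{\win_1,\win_2\}$ & $v_q=0$\\ \hline
\end{tabular}
\end{center}

All entries are at least $-4$. We represent the machine at instruction $q$, with register contents $\rho$, by the vector
\[
P(q,\rho)=-4e_q+4\sum_r\rho(r)\,e_r .
\]
Let $\mathbf C_e$ be the board with these vectors $v_i$ and with $\mathbf n=10\cdot\mathbf 1+P(q_0,0)$, where $q_0$ is the first instruction. By Lemma~\ref{lem:legal}, it is a position that can be computed from $e$.

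\subsection*{The simulation}

Adding a multiple of $\mathbf 1$ to $\mathbf n$ does not change which counters can fire, so we apply Lemma~\ref{lem:tick} modulo $\mathbf 1$. Suppose that the vector at a regular tick is $P(q,\rho)$. Its only negative entry is at $q$, so $q$ fires.

\begin{itemize}
\item If $q$ is an addition, the new vector represents the next configuration.

\item If $q$ is the test $(r;q',q'')$, the new entries at $r$, $q^1$ and $q^0$ are $4\rho(r)-4$, $-3$ and $-2$. All other entries are nonnegative.

If $\rho(r)>0$, then $q^1$ fires next. The result represents instruction $q'$ with $r$ decremented.

If $\rho(r)=0$, then $r$ fires next. The three entries become $0$, $-1$ and $-2$, and the others remain nonnegative. So $q^0$ fires. It removes the term $2\mathbf s$, and the result is $P(q'',\rho)$.

\item If $q=\ask_1$, the minimum of the new vector is attained exactly at $q^0$ and $q^1$. Player~1 chooses which $q^d$ fires. The result represents instruction $q'$ with $d$ added to $N$.

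\item If $q\in\{\ask_2,\coin,\reveal\}$, then, unless Player~2 forfeits, the vector at the next regular tick is $P(q',\rho)+4k\,e_N$, with $k$ as in Lemma~\ref{lem:tick}. It represents instruction $q'$ with $k$ added to $N$.

\item If $q=\win_p$, then Player~$p$ wins.
\end{itemize}

In all these vectors the entry at $Y$ is $0$ and the minimum is negative. So the hypothesis of Lemma~\ref{lem:tick} always holds. The proof of that lemma lists every available move and its effect, so the rules are uniformly computable from the positions $\mathbf C_e$. Parts (1) and (2) of the proposition follow from the simulation and Lemma~\ref{lem:tick}.

For part (3), a hand never contains more than one card, so the only chance events are the shuffles. Player~1's library is shuffled at the start and after each $\coin$, and nobody sees its top card until the next $\coin$. Player~2's library is shuffled at the start and stays untouched until $\reveal$; meanwhile only Player~2 sees its top card. It is shuffled once more after $\reveal$. By Definition~\ref{def:referee} it is never used again and Player~2 has no further choices, so that shuffle has no effect. Finally, all the moves listed in Lemma~\ref{lem:tick} are public. \qed

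\end{document}
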